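# Exact Iterated Linear Programming for E-admissibility in Credal Networks: An Undecidability Threshold and a Lower Bound for Local Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonucci, de Campos, Huber and Zaffalon reduce maximality in credal networks to updating by a local transformation. Knowing no such transformation for E-admissibility, they test it by a sequence of linear programs. Lower bounds are proved here for both approaches. Suppose the iteration uses exact arithmetic and lexicographic tie-breaking, on networks with $k$ imprecise variables and a queried variable with $m$ states. Whether it accepts from a given initialization is decidable if and only if $(k-1)(m-2)\le1$. Beyond this threshold the number of iterations needed has no computable bound, even on polytrees with fixed graph and state spaces in which the tested state is E-admissible by a constant margin. For $k=2$ and $m=4$ this holds for every initialization at extreme points, so restarts do not help. Moreover, for deterministic algorithms that see the network only through the values and optimizers of locally transformed updating tasks, $\Theta(m\log(1/\varepsilon))$ tasks are necessary and sufficient to decide E-admissibility with margin $\varepsilon$, provided that $m\ge3$ and $\varepsilon\le1/(16m^3)$.

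*Keywords:* Credal Networks, Linear Programming, Decision Making, E-admissibility, Undecidability, Query Complexity

## 1. Introduction

A credal network (Cozman, 2000) describes a set of Bayesian networks over a common graph, by letting each local mass function range over a polytope. A state of a queried variable is *E-admissible* (Levi, 1980) if it is a most probable state under some distribution of the model. It is *maximal* if no single other state is more probable under all of them.

Antonucci et al. (2015) prove that the two criteria have the same complexity as updating: NP-complete for bounded treewidth, and NP$^{\mathrm{PP}}$-complete in general. Their algorithms for the two criteria are nevertheless different. For maximality, they attach an auxiliary child to the queried variable and call their updating algorithm A-LP, which optimizes the local models of one variable at a time. For E-admissibility, they report that they know no local transformation and that an earlier one (Antonucci and de Campos, 2011) is invalid. They adapt A-LP instead, so that it minimizes a slack variable and accepts when the slack is zero. We call this procedure E-LP.

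In updating, a local search of this kind moves among finitely many extreme points and therefore ends (da Rocha et al., 2003). The iterates of E-LP need not be extreme points, and the only failure discussed for it is that it may get stuck. Coordinate descent is known to stall on nonsmooth functions (Warga, 1963), and it can fail to converge even on smooth ones (Powell, 1973; Bolte and Pauwels, 2022). Voráček and Werner (2024) prove convergence of a variant for maxima of affine functions, under a boundedness assumption. Basilico et al. (2017) use essentially the same iteration as E-LP for team games, and bound its approximation ratio. The closest computability result we know is by Boche et al. (2025), who show that block coordinate methods may fail to compute minimizers of computable continuous functions effectively. None of these works addresses whether a sequence of rational linear programs ever reaches its target.

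In this paper we prove that E-LP can simulate a universal Turing machine, and we determine exactly how many imprecise variables and queried states make its outcome undecidable. Two imprecise roots with one four-state child suffice, whichever extreme points the search starts from. So do three imprecise roots with a ternary child, from a prescribed start. In all the cases not covered by these two, the outcome under lexicographic tie-breaking is decidable. Thus, in exact arithmetic, a heuristic for a problem in NP has successful runs whose length exceeds every computable bound.

We also answer the question about local transformations, when these are the only access to the network. Maximality of a state takes $m-1$ of them. For $m\ge3$, no number depending on $m$ alone allows a deterministic algorithm to decide E-admissibility, and we find the right number up to a constant factor for small margins.

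Several ideas are borrowed. Storing a tape in the digits of a real number, so that a machine becomes a piecewise affine map of the plane, is due to Moore (1990) and Koiran et al. (1994). Hempel et al. (2015) obtain piecewise affine maps as solutions of parametric linear programs. The additional difficulty here is that one multilinear table must drive all the variables, with a value that decreases at every step. The query bound adapts the resisting oracles of Nemirovski and Yudin (1983) to queries that need not be linear.

Sect. 2 gives the definitions. The iteration is analyzed in Sect. 3 and local transformations in Sect. 4. Sect. 5 discusses what remains open, and Appendix A contains the proofs.

## 2. Credal networks and E-admissibility

### 2.1. Credal networks

Let $X_0,\dots,X_n$ be categorical variables associated with the nodes of an acyclic directed graph. For each variable $X_j$ and each value $\pi_j$ of its parents, a credal network specifies a rational polytope $K(X_j|\pi_j)$ of mass functions. The conditional probability table $\theta_j$ of $X_j$ ranges over $\Theta_j:=\times_{\pi_j}K(X_j|\pi_j)$. The variable is *imprecise* if $\Theta_j$ is not a singleton. A root is *vacuous* if its credal set contains every mass function.

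Each choice $\theta$ of the tables defines a Bayesian network $P_\theta$. The *strong extension* is the convex hull of these distributions. The queried variable $X_0$ has states $0,\dots,m-1$, and the tested state is $0$. The evidence $\mathbf x_E$ is assumed to have positive lower probability. Our lower bounds use no evidence.

With $K(X_0|\mathbf x_E)$ the posterior credal set of the strong extension, let

$$M:=\min_{P\in K(X_0|\mathbf x_E)}\ \max_{l\ge1}\,[P(l)-P(0)].\tag{1}$$

State $0$ is E-admissible if and only if $M\le0$. We call $|M|$ the *margin*.

### 2.2. The E-LP procedure

*The linear program.* Define

$$g_l(\theta):=P_\theta(X_0=l,\mathbf x_E)-P_\theta(X_0=0,\mathbf x_E),\qquad w(\theta):=\max\{0,g_1(\theta),\dots,g_{m-1}(\theta)\}.$$

Each $g_l$ is affine in each table. Minimizing $w$ over $\theta_j\in\Theta_j$, with the other tables fixed, is the linear program of Antonucci et al. (2015, Sect. 5.3). To *free* $X_j$ is to replace $\theta_j$ by a minimizer. If this changes $\theta$, we call it a *step*. A step is *improving* if $w$ decreases and *neutral* otherwise.

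*Runs.* As in A-LP, a run starts with an extreme point of each local credal set. After the first step, neutral steps are allowed only when no improving step exists. The choice of the free variable is otherwise arbitrary, which covers both the greedy and the lazy strategy. A run *accepts* as soon as $w=0$, since this certifies E-admissibility. It gives up if no step exists, or after $\nu$ consecutive neutral steps, where $\nu\ge1$ is fixed. All arithmetic is exact.

*Ties.* A linear program may have several minimizers. Our constructions work whichever one is returned. For the decidability result we assume that the lexicographically smallest one is returned.

## 3. The number of iterations

### 3.1. Preliminary constructions

*Growing queues.* A *growing queue machine* has a finite set $S$ of control states, including a halting state $h$. It works on a word over $\{-1,+1\}$ of length at least two. In state $s\ne h$ it deletes the first digit $d$, appends two digits $d',d''$ determined by $(s,d)$, and enters a state $s^d\ne s$.

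**Lemma 1.** *There is a growing queue machine for which it is undecidable whether a given configuration leads to the halting state.*

We fix this machine. A word $d_0\cdots d_{\ell-1}$ is encoded by $x:=\sum_i d_i10^{-i}$ and $y:=10^{-\ell}$, and a configuration by $(s,x,y)$. The first digit is $d=\operatorname{sign}x$, and

$$|x-d|<\tfrac19,\qquad 0<y\le\tfrac1{100}.\tag{2}$$

With $\kappa=\kappa(s,d):=10d'+d''\in\{\pm9,\pm11\}$, the next configuration is $(s^d,x',y')$, where

$$x'=10(x-d)+\kappa y,\qquad y'=y/10.\tag{3}$$

Because the queue always grows, $y$ always decreases. This is what will let a descent method follow the machine forever. The initial configuration is denoted by $(s_0,x_0,y_0)$.

*Star networks.* A *star network* consists of vacuous roots and their common precise child $X_0$. Suppose that rational numbers $G_1(\mathbf a),\dots,G_{m-1}(\mathbf a)\in[-R,R]$ are given for each joint state $\mathbf a$ of the roots. Put $G_0:=0$, let $\bar G$ be the average of $G_0,\dots,G_{m-1}$, and set

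$$P(X_0=l\mid\mathbf a):=\frac1m+\frac{G_l(\mathbf a)-\bar G(\mathbf a)}{2mR}.\tag{4}$$

These are strictly positive mass functions, and $g_l(\theta)=E_\theta[G_l]/(2mR)$.

*Values and defects.* We specify the $G_l$ by giving each joint state a *value* $V$ and a *defect* $D$.

- For $m=4$ the defect is a pair $(D_1,D_2)$. The three functions $G_l$ are obtained by adding $6D_1$, $6D_2$ and $-6(D_1+D_2)$ to $V+\frac12$. Put $\rho(D):=\max\{D_1,D_2,-D_1-D_2\}$, and call $\lambda\in\mathbb R^2$ *small* if $\|\lambda\|_1\le2$.
- For $m=3$ the defect is a scalar, and the two functions are $V+\frac12\pm6D$. Put $\rho(D):=|D|$, and call $\lambda\in\mathbb R$ *small* if $|\lambda|<6$.

In both constructions below we can take $R=250$. Hence

$$w(\theta)=\frac{\max\{0,F(\theta)+\frac12\}}{500m},\qquad F(\theta):=E_\theta[V]+6\rho(E_\theta[D]).\tag{5}$$

Freeing a root leads to acceptance if the minimum of $F$ over its mass functions is at most $-\frac12$. Otherwise it returns a minimizer of $F$, which can be identified by the following exact penalty argument.

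**Lemma 2.** *Fix the mass functions of all roots but one. For each state $a$ of the free root, let $L(a):=E[V+\lambda\cdot D\mid a]$, where $\lambda$ is small. Then $F\ge\min_aL(a)$. Suppose that some mass function of the free root is supported on $\arg\min L$ and gives $E[D]=0$. Then $\min F=\min L$, and the minimizers of $F$ are exactly the mass functions with these two properties.*

### 3.2. Two imprecise variables

Consider a star network with roots $A$ and $B$, and with $m=4$. Apart from two idle states, each state of a root consists of a discrete *label* and two *coordinates*.

- $A$ has *working* states $(s;\xi,\eta)$ with $s\in S$, $\xi=\pm20$ and $\eta\in\{0,\frac1{100}\}$. It also has an *input* state $a_*=(s_0;x_0,y_0)$ and an *idle* state $a_\circ$.
- $B$ has working states $(s,d;\zeta,\tau)$ with $s\in S$, $d=\pm1$, $\zeta=d\pm\frac12$ and $\tau=\pm1$. It also has an idle state $b_\circ$.

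Values and defects are given in Table 1, whose first two rows also apply to $a_*$.

| Joint state | $V$ | $D_1$ | $D_2$ |
|---|---|---|---|
| read: labels $s$ and $(s,d)$ | $\eta(4+\lvert\zeta\rvert)$, or $-1$ if $s=h$ | $\xi-\zeta$ | $4(\tau-\eta)$ |
| write: labels $s^d$ and $(s,d)$, $s\ne h$ | $30\eta$ | $\xi-10(\zeta-d)-\kappa\tau$ | $3(\tau-10\eta)$ |
| $(a_*,b_\circ)$ | $1$ | $0$ | $0$ |
| $(a_\circ,b_\circ)$ | $3/2$ | $0$ | $0$ |
| other pairs with an idle state | $2$ | $0$ | $0$ |
| all remaining pairs | $3$ | $0$ | $0$ |

Table 1: The network with two imprecise variables

A root stores a configuration in the means of its coordinates. Freeing $B$ copies the configuration and reads its first digit, and freeing $A$ computes Eq. (3). The idle states lead every initialization to the input.

**Theorem 1.** *The networks of Table 1 have a fixed graph and fixed numbers of states, and satisfy the following.*

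*(i) For some $\theta$, state $0$ is more probable than each other state by $1/4000$.*

*(ii) Take any initialization at extreme points, any choice of free variables and any tie-breaking. If the machine halts after $t$ transitions, the run accepts after at least $2t+1$ and at most $2t+4$ steps. If the machine does not halt, the run is infinite.*

*(iii) Every step is improving, and $w>1/4000$ until the run accepts.*

By (iii), accepting at a small positive tolerance makes no difference. Nor can any rule tell when it is safe to give up.

**Corollary 1.** *Consider a deterministic algorithm that executes E-LP, with any restart policy and any stopping rule, and reports E-admissibility only if one of its runs accepts. If it always terminates, then it misses E-admissibility on infinitely many networks of Th. 1 on which every uninterrupted run accepts.*

A star network is also a team game, with the roots as team members and an adversary who chooses $l$. The proof of Th. 1 therefore applies to the IteratedLP algorithm of Basilico et al. (2017). Whether it ever attains a given payoff from a pure initialization is undecidable for two team members and an adversary with three actions.

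### 3.3. A ternary queried variable

For $m=3$ the defect is a scalar, so a step can transfer only one number. We spread the configuration over three roots $A,B,C$, which store $x$, $x+y$ and $y$.

- $A$ has states $(s;\xi)$ with $\xi=\pm2$, and an additional input state $a_*=(s_0;x_0)$.
- $B$ has states $(s,d;\zeta)$ with $\zeta=d\pm\frac12$, and an idle state $b_\circ$.
- $C$ has states $(s;\eta)$ with $\eta\in\{0,\frac1{100}\}$, and an additional input state $c_*=(s_0;y_0)$.

In Table 2, $\mu:=\kappa(s,d)-10$, so that $1\le|\mu|\le21$. The write and tick rows exist only for $s\ne h$.

| Joint state | $V$ | $D$ |
|---|---|---|
| read: labels $s$, $(s,d)$, $s$ | $\eta(4+\lvert\zeta\rvert)$, or $-1$ if $s=h$ | $\xi+\eta-\zeta$ |
| write: labels $s^d$, $(s,d)$, $s$ | $3\eta$ | $\xi-10(\zeta-d)-\mu\eta$ |
| tick: labels $s^d$, $(s,d)$, $s^d$ | $15\eta$ | $\frac12[\xi-10(\zeta-d)-10\mu\eta]$ |
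| $(a_*,b_\circ,c_*)$ | $1$ | $0$ |
| all remaining triples | $3$ | $0$ |

Table 2: The network with a ternary queried variable

**Theorem 2.** *The networks of Table 2 have a fixed graph and fixed numbers of states. For some $\theta$, state $0$ is more probable than each other state by $1/3000$. Every run initialized at $(a_*,b_\circ,c_*)$ accepts after exactly $3t+1$ steps if the machine halts after $t$ transitions, and is infinite otherwise. Every step of such a run is improving, and $w>1/3000$ until it accepts.*

The proof is unaffected by duplicating the three initial states. With enough copies, an initialization at uniformly random extreme points starts the simulation with any prescribed probability below one.

### 3.4. The threshold

Neither construction can do with fewer imprecise variables or fewer queried states.

**Theorem 3.** *Fix $k\ge1$ and $m\ge2$. Consider E-LP with lexicographic tie-breaking, on networks with at most $k$ imprecise variables and a queried variable with $m$ states.*

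*(a) If $(k-1)(m-2)\le1$, it is decidable whether some run from a given initialization accepts. The length of accepting runs is bounded by a computable function of the input size. This holds for any graph, any evidence and any rational local polytopes.*

*(b) If $(k-1)(m-2)\ge2$, the same problem is undecidable, and no computable function of the input size bounds the length of a shortest accepting run. This holds already for star networks with fixed numbers of states.*

A rough count, not used in the proof, explains the formula. A basic solution of the linear program leaves $m-2$ free parameters in each of the $k$ tables. Balancing the $m-1$ functions $g_l$ removes $m-2$ of them. The iteration thus has $(k-1)(m-2)$ degrees of freedom, and the pair $(x,y)$ needs two.

## 4. Local transformations

We now ask whether the iteration can be replaced by a reduction like the one for maximality.

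*Local queries.* A *local query* adds finitely many variables to the network, with parents among $X_0$ and the new variables. Their credal sets are arbitrary, and some of them may be observed. The query asks for the lower or upper posterior probability of an event about $X_0$ and the new variables. Specifications that give the new evidence probability zero are discarded.

An oracle returns the exact answer, together with some $P\in K(X_0|\mathbf x_E)$ that attains it. An algorithm may choose its queries adaptively, but has no other access to the parameters. It must be correct whichever optimizer is returned.

The lower expectation of a function of $X_0$ takes one local query (Antonucci et al., 2015, Sect. 5.1). Hence $m-1$ queries decide whether a state is maximal, whatever the margin.

**Theorem 4.** *Let $m\ge3$, let $r\ge1$ be an integer, and put $\varepsilon=16^{-r}/m^2$. A deterministic algorithm that decides E-admissibility whenever $|M|\ge\varepsilon$ makes at least $(m-2)r$ local queries in the worst case, even on star networks with a single root. Conversely, for every $\varepsilon\in(0,\frac12]$ and every network with $|M|\ge\varepsilon$, $O(m\log(1/\varepsilon))$ local queries suffice.*

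The two bounds match up to a constant factor for all $\varepsilon\le1/(16m^3)$. Letting $r$ grow shows that no local transformation decides E-admissibility, and neither does any adaptive sequence of them whose length depends only on $m$.

## 5. Conclusions and outlooks

Maximality and E-admissibility have the same worst-case complexity in credal networks, but they differ for the methods studied here. Maximality reduces to a bounded number of local queries, and E-admissibility does not. The iteration used in place of such a reduction has a decidable outcome exactly when $(k-1)(m-2)\le1$.

The undecidability results concern exact arithmetic. The improvements in our examples shrink geometrically, so a floating-point implementation would soon give up and miss an E-admissible state. The roots also have a large, though fixed, number of states. We do not know whether Th. 2 can be made to hold for every initialization, what the complexity of the case $k=2$, $m=3$ is, or whether the lower bound of Th. 4 extends to randomized algorithms.

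## Appendix A. Proofs

**Proof of Lemma 1.** A *clockwise Turing machine* is a deterministic finite control acting on a non-empty queue of letters. Each transition deletes the first letter and appends one or two letters. Every one-tape Turing machine can be simulated by such a machine (Neary and Woods, 2009), so there is a fixed one whose halting problem is undecidable. We modify it in three ways.

First, add a new blank letter, and pad each one-letter output with a blank. On reading a blank, the machine keeps its state and appends two blanks. Every transition now appends two letters. Erasing the blanks gives back the original computation, with finitely many extra transitions between consecutive original ones.

Second, encode letters by blocks of $b\ge2$ digits, and keep the last two letters of the queue in the control. Initially these are two extra blanks. In $b$ transitions, the new machine reads one block and writes the $2b$ digits of the stored letters. It then knows the letter it has read, updates the simulated state, and stores the two letters to be appended. Invalid blocks are treated arbitrarily.

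Third, let the non-halting states record the parity of time. This ensures $s^d\ne s$. $\square$

**Proof of Lemma 2.** For $m=4$ we have $\rho(D)\ge\|D\|_\infty/2$. Thus, for both values of $m$, a small $\lambda$ satisfies $6\rho(D)\ge\lambda\cdot D$, with equality only if $D=0$. Therefore $F\ge E[L]\ge\min L$. The first inequality is tight exactly when $E[D]=0$, and the second exactly when the support lies in $\arg\min L$. $\square$

**Proof of Th. 1.** In Table 1, $|V|\le3$, $|D_1|\le36$ and $|D_2|\le4.04$, so $R=250$ is valid.

Let $(s,x,y)$ be a configuration with first digit $d$. Say that $A$ *holds* it if the mass of $A$ lies on states with label $s$ and the mean of $(\xi,\eta)$ is $(x,y)$. Say that $B$ *holds* it if the mass of $B$ lies on states with label $(s,d)$ and the mean of $(\zeta,\tau)$ is $(x,y)$. By Eq. (2), both roots can hold any configuration. If both hold the same halting configuration, then $F=-1$, which proves (i).

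*Reading.* Suppose that $A$ holds $(s,x,y)$, and free $B$. If $s=h$, then $F=-1$ is attainable and the run accepts. Otherwise apply Lemma 2 with $\lambda=(dy,0)$.

- A state with label $(s,e)$ has
$$L=y(4+|\zeta|)+dy(x-\zeta)=y(4+|x|)+y(|\zeta|-d\zeta).$$
This equals $y(4+|x|)<6y$ if $e=d$, and is larger if $e=-d$.
- A state with label $(\bar s,e)$, where $\bar s^{\,e}=s$, has expected value $30y$. Its expected first defect is at most $\frac{10}9+5+11<18$ in absolute value. Hence $L>12y$.
- Every other state has $L\ge1$.

So $\arg\min L$ consists of the states with label $(s,d)$. On them, $E[D]=0$ says that the mean of $(\zeta,\tau)$ is $(x,y)$. Every minimizer therefore makes $B$ hold $(s,x,y)$, with $F=y(4+|x|)$.

*Writing.* Suppose that $B$ holds $(s,x,y)$ with $s\ne h$, and free $A$. Note that $E|\zeta|=|x|$, and take $\lambda=(0,1)$.

- Label $s^d$ gives $L=30\eta+3(y-10\eta)=3y$.
- Label $s$ gives $L=\eta(4+|x|)+4(y-\eta)\ge4y$.
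- Every other state has $L\ge2$.

On label $s^d$, the condition $E[D]=0$ is Eq. (3). Every minimizer therefore makes $A$ hold $(s^d,x',y')$, with $F=3y=30y'$.

*Starting.* The extreme points of a vacuous root are its single states. Suppose that one root is fixed at a state and the other is freed.

1. If $B$ is at a working state, take $\lambda=(0,2\tau)$. Read and write pairs have $\tau D_2\ge2.7$ and $V\ge-1$, so every non-idle state of $A$ has $L\ge3$. The unique minimizer is $a_\circ$, with $F=2$.
2. If $A$ is at a working state, take $\lambda=(\operatorname{sign}\xi,0)$. Read and write pairs have $(\operatorname{sign}\xi)D_1\ge20-16=4$, so every non-idle state of $B$ has $L\ge3$. The unique minimizer is $b_\circ$, with $F=2$.
3. If $A$ is at $a_\circ$, the unique minimizer is $b_\circ$, with $F=\frac32$.
4. If $B$ is at $b_\circ$, the unique minimizer is $a_*$, with $F=1$.
5. If $A$ is at $a_*$, it holds the initial configuration, and freeing $B$ is a reading step, which accepts or gives $F<1$.

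By cases 1 and 4, every initialization has $F\ge1$. By uniqueness, a first step cannot be neutral. The cases also show that an initialization is never optimal for both roots, so a first step exists.

After any step, the root just freed cannot improve. The other root can, because the values in each of the sequences

$$2,\ \tfrac32,\ 1,\ y_0(4+|x_0|)\qquad\text{and}\qquad y(4+|x|),\ 3y,\ y'(4+|x'|)$$

strictly decrease. So the roots alternate and all steps are improving. At most three steps precede the first reading step. Each transition of the machine then takes two steps, and reading a halting configuration takes one. Until then $F>0$, so $w>1/4000$ by Eq. (5). This proves (ii) and (iii). $\square$

**Proof of Cor. 1.** By Th. 1, the algorithm never reports E-admissibility when the machine does not halt. If it reported E-admissibility for all but finitely many initial configurations that lead to halting, it would decide halting with the help of a finite table. This contradicts Lemma 1. $\square$

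**Proof of Th. 2.** Here $|V|\le3$ and $|D|<8$, so $R=250$ is valid. For a configuration $(s,x,y)$ with first digit $d$, define three positions. Each entry gives the label that carries the mass of a root and the mean of its coordinate.

| Position | $A$ | $B$ | $C$ | $F$ for $s\ne h$ |
|---|---|---|---|---|
| I | $s;\ x$ | $(s,d);\ x+y$ | $s;\ y$ | $y(4+\lvert x+y\rvert)$ |
| II | $s^d;\ x'$ | $(s,d);\ x+y$ | $s;\ y$ | $3y$ |
| III | $s^d;\ x'$ | $(s,d);\ x+y$ | $s^d;\ y'$ | $3y/2=15y'$ |

The means are attainable by Eq. (2). The expected defects vanish, since $x'=10(x+y-d)+\mu y$. For $s=h$, position I has $F=-1$, which gives the claimed margin. We now apply Lemma 2 repeatedly.

*Reaching I.* Suppose that $A$ and $C$ are as in position I, and free $B$. If $s=h$, the run accepts. Otherwise take $\lambda=dy$. Label $(s,e)$ gives

$$L=y(4+|x+y|)+y(|\zeta|-d\zeta),$$

which is smallest exactly for $e=d$, where it is below $6y$. A label matching a tick row has expected value $15y$. Its expected defect is at most $\frac12(\frac{10}9+5+2.1)<5$ in absolute value, so $L>10y$. All other states have $L\ge1$. Every minimizer therefore gives position I.

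*From I to II.* The root $B$ has just been optimized. If $C$ is freed, take $\lambda=-(4+|x+y|)$, which is small. Label $s$ has expected defect $\eta-y$, so $L=y(4+|x+y|)$. Other labels have $L=3$. Hence $C$ cannot improve.

If $A$ is freed, take $\lambda=0$. Label $s^d$ has $L=3y$, label $s$ has $L>4y$, and other labels have $L=3$. Every minimizer gives position II.

*From II to III.* The root $A$ has just been optimized. If $B$ is freed, $\lambda=0$ gives $L\ge3y$ for all its states. Indeed, the labels of $A$ and $C$ differ, so no read or tick row applies. Hence $B$ cannot improve.

If $C$ is freed, take $\lambda=3/\mu$. Label $s$ gives $L=3\eta+3(y-\eta)=3y$. Label $s^d$ gives $L=15\eta+\frac32(y-10\eta)=\frac32y$. Other labels have $L=3$. Every minimizer gives position III.

*Leaving III.* The root $C$ has just been optimized. If $A$ is freed, $\lambda=0$ gives $L=15y'$ on label $s^d$ and $L=3$ elsewhere, so $A$ cannot improve. The roots $A$ and $C$ are as in position I for $(s^d,x',y')$. Freeing $B$ therefore either accepts or reaches that position, with $F<6y'<15y'$.

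At the initialization $F=1$. Freeing $A$ or $C$ changes nothing, because each of their other states gives value $3$ and defect $0$. Freeing $B$ accepts or reaches position I. So exactly one root can improve at any time, each transition takes three steps, and one more step accepts. Before that $F>0$, and hence $w>1/3000$. $\square$

**Proof of Th. 3.** *(b)* The condition means that $k\ge2$ and $m\ge4$, or that $k\ge3$ and $m\ge3$. States can be added to $X_0$ by repeating $G_1$, which only rescales $w$. Undecidability then follows from Lemma 1 and Ths. 1 and 2. A computable bound on a shortest accepting run would give a computable bound on the halting time of the machine, which is impossible.

*(a)* If $k=1$, a run has at most one step. If $m=2$, a step that does not accept minimizes the affine function $g_1$, and the lexicographically smallest minimizer is a vertex. The run thus stays in a finite set until it accepts. Its length is at most $\nu+1$ times the size of that set, and all runs can be enumerated.

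It remains to treat $k=2$ and $m=3$. Call the two imprecise tables $\theta_1,\theta_2$, and let $\beta_j(\theta_{3-j})$ be the lexicographically smallest minimizer of $w$ over $\Theta_j$. Freeing a variable twice in a row changes nothing, so the variables alternate and each initialization has at most two runs. It suffices to decide whether a run is infinite. Finite runs can then be simulated, and their lengths maximized over the finitely many inputs of each size.

We use the following standard facts (Tarski, 1951; van den Dries, 1998, Chs. 2–4).

- The first-order theory of the real field is decidable, and the sets it defines are semialgebraic. A non-empty semialgebraic set defined with real algebraic coefficients contains a point with real algebraic coordinates.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. Semialgebraic maps do not increase dimension.
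- A semialgebraic set of dimension at most one can be partitioned into finitely many semialgebraic sets, on each of which a given semialgebraic real function is constant or injective. The pieces can be defined with real algebraic coefficients if the data are.

*The run is one-dimensional.* We claim that if the minimum of $w$ is positive, then $\beta_j(\theta_{3-j})$ lies on a face of $\Theta_j$ of dimension at most one. Otherwise it is in the relative interior of a face of dimension at least two. That face has a nonzero direction along which $g_1$ and $g_2$ have the same slope. If the slope is nonzero, a small move decreases $w$. If it is zero, small moves in both senses give minimizers, and one of them is lexicographically smaller. Both cases are contradictions.

Let $Z$ be the set of triples $(j,\theta_1,\theta_2)$ such that $\theta_{3-j}$ lies on a face of dimension at most one, $\theta_j=\beta_j(\theta_{3-j})$, and $w>0$. This set is semialgebraic, of dimension at most one. From the second step on, every non-accepting iterate belongs to $Z$, when tagged with the index of the last freed variable.

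For $z\in Z$, continue the run from $z$ with no neutral steps counted so far, and let $T(z)$ be the iterate after the next improving step. Leave $T(z)$ undefined if the run gives up first, or if that step accepts. At most $\nu+1$ steps are involved. Hence $T$ is a partial semialgebraic map from $Z$ to $Z$, with a computable defining formula, and $w(T(z))<w(z)$.

A finite simulation either ends the run or finds the iterate $z_0$ after its second improving step. The run is infinite if and only if $z_t:=T^t(z_0)$ is defined for all $t$.

*Infinite runs have finite certificates.* A *certificate* consists of an index $t$ and a semialgebraic set $U$, defined with real algebraic coefficients, such that

$$z_t\in U\subseteq\operatorname{dom}T,\qquad T(U)\subseteq U.\tag{A.1}$$

Certificates can be enumerated and checked, and a certificate proves that the run is infinite. We show that every infinite run has one. Simulating the run while searching for a certificate then decides whether it is infinite.

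Let the run be infinite, and let $w_\infty$ be the limit of the strictly decreasing sequence $w(z_t)$. Partition $Z$ into pieces $Z_i$ on which $w$ is constant or injective. Let $N$ be the set of indices of the pieces visited infinitely often. On these pieces $w$ is injective.

For each $i\in N$, choose $i'\in N$ such that $z_t\in Z_i$ and $z_{t+1}\in Z_{i'}$ for infinitely many $t$. The set

$$\{w(z):\ z\in Z_i\cap\operatorname{dom}T,\ \ T(z)\in Z_{i'},\ \ w(T(z))>w_\infty\}$$

is semialgebraic and contains a sequence strictly decreasing to $w_\infty$. It therefore contains an interval $(w_\infty,w_\infty+\delta)$, and one $\delta>0$ works for all $i\in N$. By injectivity, *every* $z\in Z_i$ with $w(z)$ in this interval satisfies the three displayed conditions. Since also $w(T(z))<w(z)$, the set

$$U_{a,b}:=\bigcup_{i\in N}\{z\in Z_i:\ a<w(z)<b\}$$

satisfies Eq. (A.1) for $(a,b)=(w_\infty,w_\infty+\delta)$ and some $t$. For this $t$, the pairs $(a,b)$ such that $U_{a,b}$ satisfies Eq. (A.1) form a non-empty semialgebraic set. It is defined with real algebraic coefficients, because $z_t$ is rational. It therefore contains an algebraic pair, which gives a certificate. $\square$

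**Proof of Th. 4.** *Queries are quasi-convex.* We use star networks with one root. Then $K(X_0)$ is the convex hull of the rows of the table of $X_0$, and these rows are strictly positive. By complementing the event, we may assume that each query asks for an upper probability.

For a precise specification of the new variables, the posterior is a ratio of two linear forms in $P\in K(X_0)$ with non-negative coefficients. Since $P$ is positive, whether the denominator vanishes does not depend on $P$. Let $\varphi(P)$ be the supremum of the ratios with nonzero denominator. The answer to the query is the maximum of $\varphi$ over $K(X_0)$. The sublevel sets of $\varphi$ are intersections of half-spaces. Hence the maximum of $\varphi$ over the convex hull of a finite set is attained in that set.

*Coordinates.* Put $q:=m-2$. Identify a point $(u,v)\in[-1,1]^q\times[-1,1]$ with the mass function given by Eq. (4) for

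$$G_i=qu_i-v\quad(1\le i\le q),\qquad G_{m-1}=-v,\qquad R=m.$$

This identification is affine, and $P(l)-P(0)=G_l/(2m^2)$.

*The adversary.* The adversary keeps a set $I$ of inserted points, which initially contains only $p_0:=(0,-1)$. For each $i\le q$ it keeps a depth $t_i$ and an interval of length $\delta_i=4^{-t_i}$ with center $\alpha_i$. Initially $t_i=0$ and the interval is $[0,1]$. Each $i$ with $t_i<r$ has two *candidates*

$$p_i^\sigma:=\left(\sigma\delta_i\mathbf e_i,\ \sigma\alpha_i\delta_i+\delta_i^2/8\right),\qquad\sigma=\pm1,$$

where $\mathbf e_i$ is the $i$th unit vector. Let $J$ be the set of all candidates.

Given a query, the adversary returns a maximizer of $\varphi$ over $I\cup J$, together with its value. If this maximizer is a candidate $p_i^\sigma$, the adversary inserts it into $I$, replaces $\alpha_i$ by $\alpha_i+3\sigma\delta_i/8$, and increases $t_i$ by one. The new interval is an outer quarter of the old one.

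The convex hull of $I\cup J$ never grows. To check this, write $\alpha,\delta$ for the old values and use the coordinates $(u_i,\,v-\alpha u_i)$. The point $p_0$ and the two old candidates span the triangle with vertices $(0,-1)$ and $(\pm\delta,\delta^2/8)$. The new candidates, if any, have first coordinate $\pm\delta/4$ and second coordinate $13\delta^2/128$ or $-11\delta^2/128$. At first coordinate $\pm\delta/4$, the triangle covers $[-\frac34+\delta^2/32,\ \delta^2/8]$, which contains both values.

It follows that all the answers are correct for every credal set that contains the final $I$ and is contained in the convex hull of the final $I\cup J$. After fewer than $qr$ queries, there are two such sets with opposite decisions.

*A negative instance.* Take the convex hull of $I$, and let $\alpha^*\in[0,1]^q$ be the vector of final centers. Suppose that $(u,v)=p_i^\sigma$ was inserted when the center was $\alpha$ and the length was $\delta\ge4^{1-r}$. Then $\sigma(\alpha_i^*-\alpha)\ge\delta/4$, so

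$$\alpha^*\cdot u-v=\sigma\delta(\alpha_i^*-\alpha)-\delta^2/8\ \ge\ \delta^2/8\ \ge\ 2\cdot16^{-r}.$$

The final bound also holds at $p_0$, and hence on the whole convex hull. The function $\alpha^*\cdot u-v$ is a convex combination of the $G_l$, with weight $\alpha_i^*/q$ on $G_i$ and the remaining weight on $G_{m-1}$. Therefore $M\ge2\cdot16^{-r}/(2m^2)=\varepsilon$.

*A positive instance.* Each query increases at most one depth, so some $t_i$ is still below $r$. Add to $I$ the midpoint $(0,\delta_i^2/8)$ of its two candidates, and take the convex hull. At this point every $G_l$ with $l\ge1$ equals $-\delta_i^2/8\le-2\cdot16^{-r}$. Therefore $M\le-\varepsilon$.

Both sets are realized by star networks with one root, using one root state for each generating point. Repeating $p_0$ gives both roots exactly $qr+1$ states. The algorithm receives the same answers on the two networks, so it errs on one of them.

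*Upper bound.* By the minimax theorem, $M=\max_\omega\psi(\omega)$, where $\omega$ ranges over the mass functions on $\{1,\dots,m-1\}$ and

$$\psi(\omega):=\min_{P\in K(X_0|\mathbf x_E)}\sum_l\omega_l\,[P(l)-P(0)].$$

The function $\psi$ is concave on a $q$-dimensional simplex and takes values in $[-1,1]$. One local query gives $\psi(\omega)$, and the returned minimizer gives a supergradient. With $t$ such evaluations, the center-of-gravity method finds a value within $2(1-1/e)^{t/q}$ of the maximum (Bubeck, 2015, Th. 2.1). This error is below $\varepsilon$ for some $t=O(m\log(1/\varepsilon))$. State $0$ is then E-admissible if and only if none of the values found is positive. $\square$
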